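# Closure under Policy Iteration Is Not Enough: Lower Bounds for RL with Deterministic Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Ke, Zhang and Wang (2026) showed that Frozen Policy Iteration has $\sqrt T$ regret in MDPs with deterministic transitions, provided that the $Q$-function of *every* policy lies in a linear class or in a class of bounded eluder dimension. We ask whether "every policy" can be weakened to what policy iteration itself needs, namely every policy that is greedy for the class. For classes of bounded eluder dimension it cannot. Take $A\ge2$ actions, horizon $H$, one initial state, and eluder dimension and log-cardinality at most $d$, where $\operatorname{poly}(A,H)\le d\le A^H$. Learning can then require $\exp(\Omega(\sqrt{H\log A\log d}))$ episodes, even when all greedy policies and all open-loop plans are exactly realizable. A generative model makes the same problem polynomial. The exponent is optimal up to a constant, and it is the same as when only $Q^*$ is realizable.

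For linear classes the weaker assumption still gives $\sqrt T$ regret, but it is less robust. We prove that a misspecification $\kappa$ contributes $\widetilde\Theta(dH\kappa T)$ to the regret. The amplification by $\sqrt d$ in the guarantee of Frozen Policy Iteration therefore becomes an amplification by $d$.

## 1 Introduction

Guarantees for reinforcement learning (RL) with function approximation depend on which value functions the approximator can represent. Representing only the optimal $Q$-function is too weak, even with linear features (Weisz et al., 2021). Representing the $Q$-function of every policy is enough in the linear case (Lattimore et al., 2020; Yin et al., 2022; Weisz et al., 2023). For deterministic transitions, Ke et al. (2026) gave an online algorithm under this all-policy assumption, called Frozen Policy Iteration (FPI). With $d$ linear features and misspecification $\kappa$, its regret is $\widetilde O(dH^3\sqrt T+\sqrt dH^2\kappa T)$. It also has $\sqrt T$ regret for classes with bounded eluder dimension and log-covering number.

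With deterministic transitions, however, the all-policy assumption is very restrictive. If the class has eluder dimension $d$, then at each stage after the first, the choice of action matters at no more than $d$ reachable states (Lemma 1). In a typical control task it matters at a continuum of states.

There is a natural weaker assumption. Policy iteration (Lagoudakis and Parr, 2003) only evaluates policies that are greedy for a member of the class. One may therefore require only that these policies be realizable, so that the class is *closed under policy iteration*. This suffices when a generative model is available, and it does not limit the number of states that matter. The classical example is a noiseless linear-quadratic system, where quadratic functions have linear greedy policies and linear policies have quadratic $Q$-functions.

The analysis of FPI uses realizability in two places. One is the regression for the policy being evaluated. The other is Lemmas 18 and 27 of Ke et al., which handle states that the algorithm never explores. These lemmas use the $Q$-functions of policies modified at one such state. FPI never runs these policies, so one might hope that a better proof or algorithm could do without them.

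We show that this is impossible for general classes, and we determine the cost for linear classes.

- **Bounded eluder dimension.** Under closure, the sample complexity with one initial state is $\exp(\Theta(\sqrt{H\log A\log d}))$ (Theorems 2 and 4). With two actions and $d=\operatorname{poly}(H)$, this is $\exp(\Theta(\sqrt{H\log H}))$. In our hard instances, every action sequence that a learner can execute has a realizable $Q$-function.
- **Linear classes.** Closure gives regret $\widetilde O(dH\sqrt T+dH\kappa T+dH^2)$ for arbitrary initial states, and the term $dH\kappa T$ is unavoidable up to a logarithm (Theorems 1 and 3).

In contrast, realizability of the optimal policy and its one-state modifications already gives polynomial sample complexity (Proposition 2). Theorem 2 is our main result.

## 2 Related Work

**Positive results.** Besides the work above, efficient algorithms are known under linear Bellman completeness, both for deterministic transitions (Wu et al., 2024; Mhammedi et al., 2026) and for stochastic ones (arXiv:2612.08768). If rewards are also deterministic, a realizable $Q^*$ and bounded eluder dimension suffice (Wen and Van Roy, 2013). Theorem 2 therefore has to use random rewards.

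**Lower bounds.** Weisz et al. (2021) proved an exponential lower bound for linear $Q^*$, and Weisz et al. (2022) obtained one with few actions. Their instances only guarantee that optimal value functions are realizable. No exponential lower bound that holds against a generative model can apply under exact closure, by Proposition 1. Wang et al. (2021) separate online from generative access for linear $Q^*$ with a gap, but use stochastic transitions.

We borrow two ideas from these papers: hiding information behind geometrically shrinking rewards, and spelling a hidden choice over many steps. Section 4 adapts the features of Weisz et al. (2021) and Wang et al. (2021). It combines them with the nearly orthogonal vectors that give the factor $\sqrt d$ in Du et al. (2020a) and Lattimore et al. (2020).

**Restricted policy classes.** Karimi and Tan (2025) prove computational hardness when a separately specified set of policies has linear $Q$-functions. Krishnamurthy et al. (2025) prove lower bounds for learning from a policy class without a value class. Our bounds are information-theoretic and give the learner a small value class. We know of no earlier lower bound that separates closure from all-policy realizability.

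| | Realizable policies | Class | Access | Result |
|---|---|---|---|---|
| Ke et al. (2026) | all | linear | online | $\kappa$ amplified by $\sqrt d$ |
| Theorems 1, 3 | greedy | linear | online | $\kappa$ amplified by $d$ |
| Ke et al. (2026) | all | eluder | online | $\sqrt T$ regret |
| Proposition 1 | greedy | eluder | generative | polynomial |
| Theorems 2, 4 | greedy | eluder | online or local | $\exp(\Theta(\sqrt{H\log A\log d}))$ |

*Table 1: Results for deterministic transitions. The first two rows omit horizon and logarithmic factors.*

## 3 Preliminaries

An MDP has disjoint stages $\mathcal S_1,\dots,\mathcal S_H$ and actions $\mathcal A=[A]$. Transitions are deterministic throughout, and $s'$ denotes the successor of $(s,a)$. Rewards lie in $[0,1]$ and have mean $r(s,a)$ given the past. For a policy $\pi:\mathcal S\to\mathcal A$ we write $Q^\pi$ and $V^\pi$ for its value functions, and $Q^*,V^*$ for those of an optimal policy $\pi^*$. A *plan* $y\in\mathcal A^H$ is the policy that takes action $y_h$ at every state of $\mathcal S_h$.

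The *gap* of an episode is $V^*(s_1)-\sum_h r(s_h,a_h)$, and $\operatorname{Reg}(T)$ is the sum of the first $T$ gaps. A *generative model* can be queried at any state. A *local simulator* can be queried at any state already seen. With one initial state, each local query can be reproduced by one episode.

The learner knows a class $\mathcal F$ of functions on $\mathcal S\times\mathcal A$. Following Russo and Van Roy (2013), a pair $p$ is *$\varepsilon$-dependent* on $p_1,\dots,p_m$ if, for all $f,f'\in\mathcal F$,
$$\sum_{i\le m}(f-f')(p_i)^2\le\varepsilon^2\quad\Longrightarrow\quad|(f-f')(p)|\le\varepsilon .$$
A sequence is *$\varepsilon$-independent* if no element is $\varepsilon$-dependent on its predecessors. We write $\dim_E(\mathcal F)\le d$ if, for every $\varepsilon>0$, all such sequences have length at most $d$.

A policy is *$\kappa$-realizable* if for each $h$ some $f\in\mathcal F$ satisfies $|Q^\pi-f|\le\kappa$ on $\mathcal S_h\times\mathcal A$. It is *realizable* if this holds with $\kappa=0$. Let $\pi_f(s)$ be the smallest maximizer of $f(s,\cdot)$. A policy is *greedy* if on each $\mathcal S_h$ it equals $\pi_{f_h}$ for some $f_h\in\mathcal F$.

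**Assumption 1 (Closure).** Every greedy policy is $\kappa$-realizable.

**Assumption 2 (Linear class).** $\mathcal F=\{\langle\phi(\cdot,\cdot),\theta\rangle:\theta\in\Theta\}$, where $\|\phi\|_2\le1$ and $\Theta\subset\mathbb R^d$ is a compact subset of the ball of radius $B=\sqrt dH$.

Under Assumption 1, we can choose $f^\circ_H,\dots,f^\circ_1$ in turn so that their greedy policy $\pi^\circ$ satisfies $|Q^{\pi^\circ}-f_h^\circ|\le\kappa$ at every stage $h$. No action then has advantage above $2\kappa$ over $\pi^\circ$. Summing these advantages along an optimal trajectory (Kakade and Langford, 2002) gives
$$V^{\pi^\circ}\ge V^*-2H\kappa. \tag{1}$$
In particular, exact closure implies that $\pi^*$ is realizable.

The following observation restates the idea behind Lemma 27 of Ke et al. (2026).

**Lemma 1.** *Suppose that $\pi^*$ and all policies that differ from it at one state are realizable, and that $\dim_E(\mathcal F)\le d$. Then for each $h\ge2$, at most $d$ reachable states of $\mathcal S_h$ have a suboptimal action.*

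*Proof.* Take finitely many such states and one predecessor pair for each. Switching $\pi^*$ to a suboptimal action at one of these states changes the $Q$-value of its predecessor, and of no other chosen pair. So the pairs are $\varepsilon$-independent for small $\varepsilon$. ∎

## 4 Warmup: Misspecified Linear Classes

A reward of size about $\sqrt d\,\kappa$ can be hidden at one of many actions. Under closure we can nest this construction: the hidden rewards at one stage hide a reward that is $\sqrt d$ times larger at the previous stage.

### 4.1 The Construction

Fix an even $H$, an integer $T\ge1$ and $\kappa>0$. Let $A=10HT$ and $d\ge400\ln A$, and put
$$\eta=2\sqrt{\frac{\ln A}{d-2}},\qquad \Delta=\min\Big\{1,\frac{\kappa d}{40\ln A}\Big\}.$$
Then $\eta<1/9$ and $9\eta^2\Delta\le\kappa$. There are unit vectors $v_1,\dots,v_A\in\mathbb R^{d-1}$ with $\langle v_a,v_b\rangle\in[\eta,3\eta]$ for $a\ne b$ (Appendix A). Define $G(a,b)=\langle v_a,v_b\rangle$ for $a\neq b$, and $G(a,a)=\eta$.

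**States and features.** Each odd stage has one state $o$. Each even stage has states $x_1,\dots,x_A$ and $x_\star$. Set $\phi=(\bar\phi,1)/\sqrt2$, where
$$\bar\phi(o,a)=\bar\phi(x_\star,a)=v_a,\qquad \bar\phi(x_u,a)=G(u,a)\,v_a .$$
The class consists of the functions $\lambda\langle\bar\phi,v_b\rangle+c$ with $b\in[A]$, $\lambda\in[0,1]$ and $c\in[0,H]$. It satisfies Assumption 2.

**Transitions and rewards.** An instance has a hidden action $a^\star$. From $o$, an action $u\ne a^\star$ leads to $x_u$, and $a^\star$ leads to $x_\star$. All actions at an even stage lead to the next $o$. Rewards are deterministic. They vanish at $o$, and
$$r(x_u,a)=\Delta\,G(u,a^\star)\,\mathbf 1\{a=a^\star\},\qquad r(x_\star,a)=\Delta\langle v_a,v_{a^\star}\rangle .$$

### 4.2 The Analysis

**Lemma 2.** *Every greedy policy is a plan, and every plan is $\kappa$-realizable.*

Each approximation error is $\Delta$ times a product of two numbers of order $\eta$. A learner sees no reward until it tries $a^\star$, which gives the following bound. The proofs are in Appendix A.

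**Theorem 1.** *Let $H$ be even and $d\ge400\ln(10HT)$. For every algorithm there is an instance with one initial state, satisfying Assumptions 1 and 2, on which with probability at least $0.9$,*
$$\operatorname{Reg}(T)\ge\frac{HT}{2}\min\Big\{1,\frac{\kappa d}{40\ln(10HT)}\Big\}.$$

For example, take $H=2$, $\kappa=1/d$ and $T=d^4$. The regret is then $\widetilde\Omega(d^4)$, whereas FPI guarantees $\widetilde O(d^{3.5})$ when all policies are $\kappa$-realizable.

## 5 A Lower Bound for Classes of Bounded Eluder Dimension

We now take $\kappa=0$. An instance hides a plan $y^\star$. Each departure from it has a cost, later departures cost geometrically more, and the mean return is the reciprocal of the total cost. An uninformed learner therefore almost never sees a reward.

On its own, this gives a class of exponential eluder dimension, because a rare history of low cost is worth far more than a typical one. We remove these spikes by letting the state reveal the cost exactly when it is unusually low. An uninformed learner almost never sees this happen either.

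### 5.1 The Construction

**Weights and links.** Fix integers $R\ge2$ and $n\in[H]$. Define weights and *floors* by
$$\omega_h=R^{\lceil h/n\rceil-1},\qquad \nu_h=\max\{1,\omega_h/R\},\qquad W=\sum_{h=1}^H\omega_h .$$
Thus $\nu_h=1$ for $h\le n$, and $\nu_h=\omega_{h-n}$ for $h>n$. For $\nu\ge1$ let
$$g_\nu(z)=\begin{cases}1/z,& z\ge\nu,\\ (2\nu-z)/\nu^2,&1\le z\le\nu.\end{cases}$$
This is $1/z$, continued below the floor by its tangent. It is strictly decreasing, and $0<g_\nu(z)\le1/z\le1$.

**States.** Stage $h$ has two kinds of states.

- A *hidden* state is a word $x\in\mathcal A^{h-1}$. Its floor is $\nu(x)=\nu_h$.
- A *revealed* state is a triple $s=(h,z,\nu)$, where $z$ is an integer with $1\le z\le1+\sum_{i<h}\omega_i$ and $\nu\in\{\nu_1,\dots,\nu_H\}$. Its floor is $\nu(s)=\nu$.

The initial state is the empty word.

**The class.** A *cost table* $c$ consists of numbers $c_h(a)\in\{0,1,\dots,\omega_h\}$ for $h\in[H]$ and $a\in\mathcal A$. It assigns a cost to each state:
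$$C_c(x)=1+\sum_{i<h}c_i(x_i),\qquad C_c(h,z,\nu)=z .$$
For a table $c$ and $k\in\{0,\dots,W\}$, define
$$f_{c,k}(s,a)=g_{\nu(s)}\big(C_c(s)+c_h(a)+k\big),\qquad s\in\mathcal S_h .$$
Let $\mathcal F$ consist of these functions and the zero function. Since $g_\nu(z)=g_1(z/\nu)/\nu$, this is a generalized linear model with a known scale at each state.

**Transitions and rewards.** For $y^\star\in\mathcal A^H$, let $c^\star_h(a)=\omega_h\mathbf 1\{a\ne y^\star_h\}$. In the MDP $M(y^\star)$, taking $a$ at $s\in\mathcal S_h$ produces the cost $z'=C_{c^\star}(s)+c_h^\star(a)$. For $h<H$ the reward is zero, and
$$s'=\begin{cases}\text{the word } xa,&\text{if } s=x\text{ is hidden and }z'\ge\nu_{h+1},\\ (h+1,z',\nu(s)),&\text{otherwise.}\end{cases}$$
For $h=H$ the reward is Bernoulli with mean $g_{\nu(s)}(z')$. The states and the class do not depend on $y^\star$, and the learner may know everything except $y^\star$.

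### 5.2 The Analysis

Our first lemma establishes exact closure, including at unreachable states.

**Lemma 3.** *The greedy policies are exactly the plans. In $M(y^\star)$, each plan $y$ satisfies $Q^y=f_{c^\star,k}$ on $\mathcal S_h\times\mathcal A$, where $k=\sum_{i>h}c_i^\star(y_i)$.*

The floor changes only when the cost already exceeds it, so the change never affects the value. Since $\nu_1=1$, the plan $y^\star$ has value $1$ and every other plan has value at most $1/2$.

Our second lemma shows that the class is small, although its values range over exponentially many orders of magnitude.

**Lemma 4.** *We have $\dim_E(\mathcal F)=O(A^2H^7R^4\ln(AHR))$ and $\ln|\mathcal F|=O(AH^2\ln R)$.*

On the hidden states of one stage, the difference of two members of $\mathcal F$ is pointwise within a factor $O(H^2R^2)$ of a linear function, in absolute value. The scale of that linear function depends on the two members. We therefore use a determinant argument that does not depend on scale.

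Our third lemma bounds what a learner can discover.

**Lemma 5.** *For every algorithm and every $T$, there is a $y^\star$ such that in $M(y^\star)$, with probability at least $1-T(HA^{-n}+R^{2-H/n})$, each of the first $T$ episodes has gap at least $1/2$.*

The two terms correspond to guessing $n$ consecutive actions of $y^\star$ and to seeing a nonzero reward. Balancing them gives the main result. The proofs are in Appendix B.

**Theorem 2.** *There are absolute constants $c_1,C>0$ with the following property. Let $A\ge2$ and $(AH)^C\le d\le A^H$. There are a class $\mathcal F$ with $\dim_E(\mathcal F)\le d$ and $\ln|\mathcal F|\le d$, and a family of MDPs with deterministic transitions and one initial state, such that:*

1. *In every MDP of the family, all greedy policies and all plans are realizable.*
2. *For every algorithm there is an MDP of the family in which, with probability at least $0.9$, each of the first $T_0=\lfloor\exp(c_1\sqrt{H\ln A\ln d})\rfloor$ episodes has gap at least $1/2$.*

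So Theorem 4 of Ke et al. (2026) does not extend to closed classes, for FPI or for any other algorithm. Running an output policy for one more episode also shows that fewer than $T_0$ episodes, or local simulator queries, do not suffice to find a $1/4$-optimal policy.

**What happens to FPI.** While all observed returns are zero, the least-squares fit used by FPI is the zero function (we also take this fit for an empty dataset). The only policy that FPI evaluates is then the plan $(1,\dots,1)$, which is realizable. Its regressions are valid, and the step of the proof that is lost is Lemma 27.

## 6 Upper Bounds

This section shows that both lower bounds are tight. The proofs are in Appendix C.

### 6.1 Linear Classes

For $w\in\Theta$, let $\pi_w$ be the greedy policy of $\langle\phi,w\rangle$ and let $\phi_w(s)=\phi(s,\pi_w(s))$. Features are zero after stage $H$. Fix any $w_0\in\Theta$ and put $z_w=\phi_w-\phi_{w_0}$. Let $\theta_h^\circ$ be a parameter of $f_h^\circ$, and let $\theta^\circ_{H+1}=w_0$.

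**Lemma 6.** *Under Assumptions 1 and 2, for each $h$ and $w\in\Theta$ there is a $\beta_w\in\Theta$ such that, on $\mathcal S_h\times\mathcal A$,*
$$\big|r(s,a)+\langle\phi_w(s'),\theta^\circ_{h+1}\rangle-\langle\phi(s,a),\beta_w\rangle\big|\le2\kappa .$$
*For $w=\theta_{h+1}^\circ$ one may take $\beta_w=\theta_h^\circ$.*

Subtracting two instances of this inequality cancels the reward. What remains is a noiseless test for $\theta^\circ_{h+1}$. We combine this test with global optimism (Zanette et al., 2020). It plays the role of the consistency check of Weisz et al. (2023).

**The algorithm.** Define the predicted reward
$$\rho_{\theta,w}(s,a)=\langle\phi(s,a),\theta\rangle-\max_{a'}\langle\phi(s',a'),w\rangle ,$$
which can be computed at every visited pair. Let $\iota=\ln(2dHT/\delta)$ and $\alpha=C_1(\sqrt{d\iota}+\kappa\sqrt T)$, for a large constant $C_1$. Before episode $t$, let $(s_i,a_i,s_i')_{i<t}$ be the data at stage $h$, and let $\hat\rho$ be a least-squares fit to their rewards over $\Theta^2$. Call $(\theta_1,\dots,\theta_{H+1})\in\Theta^{H+1}$ *feasible* if at every stage:

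- **(i)** $\sum_{i<t}(\rho_{\theta_h,\theta_{h+1}}-\hat\rho)(s_i,a_i)^2\le\alpha^2$.
- **(ii)** For every $w\in\Theta$ there is a $\beta$ with $\|\beta\|_2\le2B$ such that $|\langle z_w(s_i'),\theta_{h+1}\rangle-\langle\phi(s_i,a_i),\beta\rangle|\le4\kappa$ for all $i<t$.

After seeing the initial state $s$, choose feasible parameters that maximize $\max_a\langle\phi(s,a),\theta_1\rangle$, and act greedily for them. If none are feasible, act arbitrarily.

**Theorem 3.** *Under Assumptions 1 and 2, for adversarially chosen initial states, with probability at least $1-\delta$ this algorithm satisfies*
$$\operatorname{Reg}(T)=O\big(\iota\,(dH\sqrt T+dH\kappa T+dH^2)\big).$$

### 6.2 General Classes

The next three bounds are short adaptations of known arguments. In all of them $\kappa=0$ and $\dim_E(\mathcal F)\le d$. *Learning* means finding an $\varepsilon$-optimal policy with probability $1-\delta$, where $\varepsilon,\delta\le1/2$.

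The first bound applies the recursion of Du et al. (2020b) to blocks of stages. It matches Theorem 2 without using closure.

**Theorem 4.** *Suppose that there is one initial state, that $\pi^*$ is realizable, and that $A\ge2$ and $\max\{A,H\}\le d\le A^H$. Then $\exp(O(\sqrt{H\ln A\ln d}))\,\varepsilon^{-2}\ln(1/\delta)$ episodes suffice for learning.*

The second follows Lattimore et al. (2020). Together with Theorem 2, it separates generative from local access.

**Proposition 1.** *Under Assumption 1, $\widetilde O(d^2H^5/\varepsilon^2)$ rollouts from a generative model suffice for learning.*

The third turns Lemma 1 into an algorithm.

**Proposition 2.** *Suppose that there is one initial state, and that $\pi^*$ and all policies that differ from it at one state are realizable. Then $\widetilde O(dAH^4/\varepsilon^2)$ episodes suffice for learning.*

## 7 Discussions and Open Problems

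**Computation.** The algorithm of Theorem 3 is not computationally efficient. We leave open whether its guarantee can be obtained in polynomial time, as FPI obtains its own under the all-policy assumption.

**The full parameter ball.** Theorem 1 uses a proper subset $\Theta$ of the ball. Requiring closure for the whole ball makes more policies realizable. We do not know whether the amplification is still $d$ in that case.

**Many actions.** Theorem 2 requires $d\ge\operatorname{poly}(A,H)$. This covers the setting in which enumerating the actions, as FPI does, takes polynomial time. We have not determined the exponent for larger action sets.

## A Missing Proofs in Section 4

**The vectors.** Draw $e_1,\dots,e_A$ independently and uniformly from $\{\pm(d-2)^{-1/2}\}^{d-2}$. By Hoeffding's inequality, $|\langle e_a,e_b\rangle|>\eta$ has probability at most $2/A^2$ for each $a\ne b$. So for some outcome this happens for no pair. Take $v_a=(\sqrt{1-2\eta}\,e_a,\sqrt{2\eta})$.

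**Proof of Lemma 2.** Consider the function $\lambda\langle\bar\phi,v_b\rangle+c$. If $\lambda=0$, its greedy action is $1$ everywhere. If $\lambda>0$, its greedy action at $o$ and at $x_\star$ is $b$. It is also $b$ at $x_u$, because for $a\ne b$,
$$G(u,a)\langle v_a,v_b\rangle\le9\eta^2<\eta\le G(u,b).$$
So every greedy policy is a plan.

Now fix a plan and a stage. Let $c\in[0,H]$ be the plan's value at the next state $o$, or $0$ if there is none. There are three cases.

- At an even stage, $Q=r+c$. The function $\Delta\langle\bar\phi,v_{a^\star}\rangle+c$ equals $Q$ at $x_\star$ and whenever $a=a^\star$. Elsewhere its error is $\Delta G(u,a)\langle v_a,v_{a^\star}\rangle\le9\eta^2\Delta$.
- At an odd stage where the plan's next action is $a^\star$, we have $Q(o,u)=\Delta\langle v_u,v_{a^\star}\rangle+c$ for all $u$. This is in the class.
- At an odd stage where the next action is $b\ne a^\star$, we have $Q(o,u)=\lambda\mathbf 1\{u=a^\star\}+c$, with $\lambda=\Delta\langle v_b,v_{a^\star}\rangle\in[0,3\eta\Delta]$. The function $\lambda\langle v_u,v_{a^\star}\rangle+c$ has error at most $9\eta^2\Delta$.

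All errors are at most $\kappa$. ∎

**Proof of Theorem 1.** Run the algorithm in the environment where action $u$ at $o$ always leads to $x_u$ and all rewards are zero. It uses at most $HT$ actions. An independent uniform $a^\star$ avoids all of them with probability at least $1-HT/A=0.9$. On this event the run in the true instance is identical, and it collects nothing. Always playing $a^\star$ collects $\Delta H/2$ per episode. Averaging over $a^\star$ gives a fixed instance. ∎

## B Missing Proofs in Section 5

### B.1 Closure

**Proof of Lemma 3.** Each $g_\nu$ is strictly decreasing. So the greedy action of $f_{c,k}$ at every state of $\mathcal S_h$ is the smallest minimizer of $c_h$. The greedy action of the zero function is $1$. Hence every greedy policy is a plan, and every plan arises from some table.

We prove the formula by backward induction. At stage $H$ it is the definition of the reward. Let $h<H$, and let $k$ be as in the statement. In both cases of the transition rule, $C_{c^\star}(s')=z'$. The induction hypothesis gives
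$$Q^y(s,a)=Q^y(s',y_{h+1})=g_{\nu(s')}(z'+k).$$
If $s'$ is revealed, then $\nu(s')=\nu(s)$. If $s'$ is hidden, then $z'+k\ge\nu(s')\ge\nu(s)$, so both $g_{\nu(s')}(z'+k)$ and $g_{\nu(s)}(z'+k)$ equal $1/(z'+k)$. In either case $Q^y(s,a)=f_{c^\star,k}(s,a)$. ∎

### B.2 The Eluder Dimension

Write $u\vee\nu=\max\{u,\nu\}$.

**Lemma 7.** *For $u,u',\nu\ge1$, we have $1\le(u\vee\nu)\,g_\nu(u)\le2$ and*
$$|u-u'|\le(u\vee\nu)(u'\vee\nu)\,|g_\nu(u)-g_\nu(u')|\le2|u-u'| .$$

*Proof.* The first claim is immediate. If $u$ and $u'$ are on the same side of $\nu$, the middle expression equals $|u-u'|$. If $u<\nu<u'$, it equals
$$(\nu-u)\frac{u'}{\nu}+(u'-\nu).$$
This is at least $(\nu-u)+(u'-\nu)=u'-u$, and each of its two terms is at most $u'-u$. ∎

**Lemma 8.** *Let $Z$ be a set of pairs, $\varphi:Z\to\{0,1\}^p$ and $\Gamma\ge1$. Suppose that for all $f,f'\in\mathcal F$ there is a linear function $\ell$ with*
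$$|\ell(\varphi)|\le|f-f'|\le\Gamma|\ell(\varphi)|\quad\text{on }Z .$$
*Then for every $\varepsilon>0$, every $\varepsilon$-independent sequence in $Z$ has length $O(p^2\Gamma^2\ln(2p\Gamma))$.*

*Proof.* Let the sequence have vectors $\varphi_1,\dots,\varphi_m$, and let $\Sigma_i=\sum_{j\le i}\varphi_j\varphi_j^\top$. For each $i$, independence gives a linear function $\ell$ with
$$\sum_{j<i}\ell(\varphi_j)^2\le\varepsilon^2<\Gamma^2\ell(\varphi_i)^2 .$$
In particular $\varphi_i\ne0$. Suppose that $\varphi_i$ lies in the span of its predecessors. By Cauchy–Schwarz,
$$\ell(\varphi_i)^2\le\big(\varphi_i^\top\Sigma_{i-1}^+\varphi_i\big)\sum_{j<i}\ell(\varphi_j)^2,$$
and hence $\varphi_i^\top\Sigma_{i-1}^+\varphi_i\ge\Gamma^{-2}$. So the product $P_i$ of the nonzero eigenvalues of $\Sigma_i$ satisfies $P_i\ge(1+\Gamma^{-2})P_{i-1}$.

Up to sign, $P_i$ is a nonzero coefficient of the characteristic polynomial of an integer matrix, so $P_i\ge1$. Also $P_i\le(pm)^p$. Each increase of the rank is therefore followed by at most $2\Gamma^2p\ln(pm)$ steps at the same rank. The rank increases at most $p$ times, so $m\le p+2\Gamma^2p^2\ln(pm)$. This implies the claim. ∎

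**Proof of Lemma 4.** Since $W\le R^{2H}$, we have $\ln|\mathcal F|\le(AH+1)\ln(W+2)=O(AH^2\ln R)$.

A subsequence of an $\varepsilon$-independent sequence is $\varepsilon$-independent. We may therefore partition the pairs into cells and add up the bounds for the cells.

*Hidden states.* Use one cell for each stage $h$. Let $\varphi(x,a)\in\{0,1\}^{Ah}$ be the letter-by-letter one-hot encoding of the word $xa$. Constants are linear in $\varphi$, because the first $A$ coordinates sum to one. So the argument $u=C_c(x)+c_h(a)+k$ of $f_{c,k}$ is linear in $\varphi$.

Put $K=(1+k)\vee\nu_h$ and $J=1+HR$. We have $1+k\le u\le1+k+H\omega_h$ and $\omega_h\le R\nu_h$. Hence, throughout the cell,
$$K\le u\vee\nu_h\le JK .$$
Take two nonzero functions with arguments $u,u'$ and constants $K,K'$. By Lemma 7, they satisfy the hypothesis of Lemma 8 with
$$\ell=\frac{u-u'}{J^2KK'},\qquad\Gamma=2J^2 .$$
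If exactly one of the two functions is zero, take the constant $\ell=1/(JK)$. If both are, take $\ell=0$. As $p\le AH$, the $H$ cells contribute $O(A^2H^7R^4\ln(AHR))$ in total.

*Revealed states.* Use one cell for each stage $h$, action $a$ and integer $j\ge0$, containing the states with $2^j\le z\vee\nu<2^{j+1}$. There are $O(AH^2\ln R)$ nonempty cells.

On one cell, the argument of $f_{c,k}$ is $u=z+b$, where $b=c_h(a)+k$ is constant. With $K=2^j\vee b$ we have $K\le u\vee\nu\le3K$. For any two nonzero functions, $u-u'$ is constant on the cell. So the previous argument applies with $\varphi\equiv1$, $p=1$ and $J=3$. Each cell contributes $O(1)$. ∎

### B.3 Indistinguishability

**Proof of Lemma 5.** Run the algorithm in the environment where the state is always the word played so far and all rewards are zero. Let $y^1,\dots,y^T$ be the words it plays. Draw $y^\star$ uniformly and independently. Let $\mathcal E$ be the event that no $y^t$ agrees with $y^\star$ at $n$ consecutive positions. Then $\mathbb P(\mathcal E^c)\le THA^{-n}$.

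On $\mathcal E$, playing any $y^t$ in $M(y^\star)$ visits only hidden states. Indeed, for $h<n$ we have $z'\ge1=\nu_{h+1}$. For $n\le h<H$ there is a disagreement among positions $h-n+1,\dots,h$, so $z'\ge\omega_{h-n+1}=\nu_{h+1}$. For the same reason, the final reward has mean at most
$$1/\omega_{H-n+1}\le R^{2-H/n}.$$

Generate the reward of episode $t$ by comparing its mean with an independent uniform variable $U_t\in[0,1]$. Suppose that $\mathcal E$ holds and that $U_t>R^{2-H/n}$ for all $t\le T$. By induction over the steps, the run in $M(y^\star)$ is then identical to the run above. No $y^t$ equals $y^\star$, so every gap is at least $1/2$. A union bound and averaging over $y^\star$ finish the proof. ∎

**Proof of Theorem 2.** Choose an absolute constant $C\ge64$ such that both quantities in Lemma 4 are at most $(AHR)^{C/2}$. Let $R=\lfloor d^{1/C}\rfloor$. Then $R\ge AH$, so both quantities are at most $R^C\le d$. The hypothesis forces $H\ge C$, so $R\ge128$. Part 1 is Lemma 3.

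Put $L=\sqrt{H\ln A\ln R}$ and $n=\lceil L/\ln A\rceil$. From $d\le A^H$ we get $\ln R\le(H\ln A)/64$, that is, $\ln R\le L/8$. Since $L\ge\ln A$,
$$n\le\frac{2L}{\ln A}=\frac{2H\ln R}{L}\le\frac H4 .$$
It follows that
$$HA^{-n}\le Re^{-L}\le e^{-L/4},\qquad R^{2-H/n}\le e^{L/4-L/2}=e^{-L/4}.$$
For $T\le e^{L/8}$, the failure probability in Lemma 5 is at most $2e^{-L/8}\le2/R<0.1$. Finally, $\ln R\ge(\ln d)/(2C)$, so we may take $c_1=1/(8\sqrt{2C})$. ∎

## C Missing Proofs in Section 6

### C.1 Linear Classes

**Proof of Lemma 6.** For $h=H$ take $\beta_w=\theta_H^\circ$. Otherwise, apply Assumption 1 to the policy that uses $\pi_w$ at stage $h+1$ and $\pi^\circ$ elsewhere. Its $Q$-function at stage $h$ is $r(s,a)+Q^{\pi^\circ}(s',\pi_w(s'))$. The last term is within $\kappa$ of $\langle\phi_w(s'),\theta_{h+1}^\circ\rangle$. For $w=\theta^\circ_{h+1}$, this policy is $\pi^\circ$. ∎

**Lemma 9.** *Let $u_t,w_t\in\mathbb R^d$ for $t\le T$ satisfy $\|u_t\|_2\le U$, $\|w_t\|_2\le B$, and $|\langle u_t,w_\tau\rangle|\le1$ whenever $t<\tau$. Put $D=1+\lceil d\log_2(1+TU^2B^2)\rceil$. Then fewer than $D$ indices satisfy $|\langle u_t,w_t\rangle|>\sqrt D$.*

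*Proof.* Suppose that there are $D$ such indices, and renumber them $1,\dots,D$. Let $\Sigma_j=B^{-2}I+\sum_{i<j}u_iu_i^\top$. Then $w_j^\top\Sigma_jw_j\le j\le D$, so $u_j^\top\Sigma_j^{-1}u_j>1$ by Cauchy–Schwarz. The determinant therefore at least doubles at each step. This gives $2^D\le(1+TU^2B^2)^d$, a contradiction. ∎

**Proof of Theorem 3.**

*Step 1: optimism.* Fix a stage $h$ and let $\rho^\circ=\rho_{\theta^\circ_h,\theta^\circ_{h+1}}$. By Lemma 6, $|\rho^\circ-r|\le2\kappa$. Write $\|\cdot\|_t$ for the Euclidean norm over the data points $i<t$, and $\xi_i\in[-1,1]$ for the reward noise. For a fixed $\rho$, the exponential supermartingale inequality shows that with probability $1-\delta'$, for all $t$,
$$\sum_{i<t}\xi_i\,(\rho-\rho^\circ)(s_i,a_i)\le\tfrac18\|\rho-\rho^\circ\|_t^2+4\ln(1/\delta').$$
The function $\rho_{\theta,w}$ is bounded by $2B$ and is 1-Lipschitz in each parameter. Take a union bound over the stages and over a $1/(BT)$-net of $\Theta^2$. With probability $1-\delta$, the inequality then holds for all $\rho$ and $t\le T$, with last term $O(d\iota)$. We condition on this event.

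Since $\hat\rho$ minimizes the squared error,
$$\|\hat\rho-\rho^\circ\|_t^2\le\tfrac14\|\hat\rho-\rho^\circ\|_t^2+O(d\iota)+4\kappa\sqrt T\,\|\hat\rho-\rho^\circ\|_t .$$
So $\theta^\circ$ satisfies (i) when $C_1$ is large enough. By Lemma 6, it satisfies (ii) with $\beta=\beta_w-\beta_{w_0}$.

Let $e_{t,h}$ be the predicted reward minus the mean reward at the pair visited at stage $h$ of episode $t$, under the parameters chosen in that episode. Predicted rewards telescope along a greedy trajectory. By (1) and the feasibility of $\theta^\circ$, the gap of episode $t$ is at most
$$(2H+1)\kappa+\sum_he_{t,h}. \tag{2}$$

*Step 2: extrapolation.* Fix $h$. Let $\theta_t$ and $w_t$ be the parameters chosen in episode $t$ for stages $h$ and $h+1$. Define
$$\psi_i=\big(\phi(s_i,a_i),\phi_{w_0}(s_i')\big),\qquad\Lambda_t=B^{-2}I+\sum_{i<t}\psi_i\psi_i^\top,\qquad b_t=\sqrt{\psi_t^\top\Lambda_t^{-1}\psi_t}.$$
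For a scalar or vector sequence $y$, let
$$E_t[y]=y_t-\sum_{i<t}\lambda_{t,i}\,y_i,\qquad\text{where }\lambda_{t,i}=\psi_t^\top\Lambda_t^{-1}\psi_i .$$
We have $\sum_{i<t}\lambda_{t,i}^2\le b_t^2$. Also, $E_t[\psi]=B^{-2}\Lambda_t^{-1}\psi_t$ has norm at most $b_t/B$. Hence, if $\|\beta\|_2\le3B$ and $|y_i-\langle\psi_i,\beta\rangle|\le4\kappa$ for all $i\le t$, then
$$|E_t[y]|\le\gamma_t:=3b_t+4\kappa(1+b_t\sqrt T)+1/T. \tag{3}$$

Now take $y_i=(\rho_{\theta_t,w_t}-r)(s_i,a_i)$, so that $y_t=e_{t,h}$. By Lemma 6 with $w=w_0$, the number $y_i+\langle z_{w_t}(s_i'),w_t\rangle$ is within $2\kappa$ of
$$\big\langle\psi_i,\ (\theta_t-\beta_{w_0},\ \theta^\circ_{h+1}-w_t)\big\rangle .$$
So (3) applies to these numbers. By (i), we also have $\|y\|_t\le2\alpha+2\kappa\sqrt T$. Writing $q_t=E_t[(z_{w_t}(s_i'))_i]\in\mathbb R^d$, we obtain
$$e_{t,h}\le b_t(2\alpha+2\kappa\sqrt T)+\gamma_t+|\langle q_t,w_t\rangle|. \tag{4}$$

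*Step 3: summation.* For $\tau>t$, the parameter $w_\tau$ satisfies (ii) with $w=w_t$. By (3), this gives $|\langle q_t,w_\tau\rangle|\le\gamma_t$. Moreover, $\|q_t\|_2\le2(1+b_t\sqrt T)\le3T\gamma_t$. Apply Lemma 9 with $u_t=q_t/\gamma_t$. It shows that $|\langle q_t,w_t\rangle|\le O(\sqrt{d\iota})\,\gamma_t$ in all but $O(d\iota)$ episodes.

The elliptical potential lemma (Abbasi-Yadkori et al., 2011) gives
$$\sum_t\min\{1,b_t^2\}\le4d\ln(1+TB^2/d)=O(d\iota).$$
So $b_t\le1$ in all but $O(d\iota)$ episodes. Over all stages there are $O(dH\iota)$ exceptional episodes, and each has gap at most $H$.

Over the remaining episodes,
$$\sum_tb_t=O(\sqrt{dT\iota}),\qquad\sum_t\gamma_t=O\big(\sqrt{d\iota}\,(\sqrt T+\kappa T)\big).$$
By (4), these episodes contribute $O(d\iota(\sqrt T+\kappa T))$ at each stage. Summing (2) completes the proof. ∎

### C.2 General Classes

**Proof of Theorem 4.** Let $k=\lceil\sqrt{H\ln d/\ln A}\,\rceil$. Split the stages into $m=\lceil H/k\rceil$ consecutive blocks of length at most $k$, and put $\varepsilon_i=\varepsilon(4\sqrt d)^{-i}$. For the first stage of block $i$, keep a list $\mathcal D_i$ of labeled pairs, initially empty. Any state already seen can be revisited by repeating the actions that led to it. For a pair $(s,a)$ at the first stage of block $i$, define two procedures.

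- $\mathrm{Expand}(s,a)$ considers each action sequence through the block that starts with $a$. It estimates the mean reward of the sequence to within $\varepsilon_{i+1}$. If $i<m$, it adds $\max_{a'}\mathrm{Estimate}(\tilde s,a')$, where $\tilde s$ is the state reached. It returns the largest total.
- $\mathrm{Estimate}(s,a)$ tests whether $(s,a)$ is $\varepsilon_i$-dependent on $\mathcal D_i$. If so, it returns $f(s,a)$ for any $f\in\mathcal F$ within $2\varepsilon_{i+1}$ of all labels (or $0$ if there is none). Otherwise it appends $(s,a)$ with the label $\mathrm{Expand}(s,a)$, and returns that label.

Each list is $\varepsilon_i$-independent, so it has at most $d$ entries.

Suppose that all reward estimates are accurate. We claim that in block $i$, Expand and Estimate approximate $Q^*$ to within $2\varepsilon_{i+1}$ and $\varepsilon_i$, respectively. Use backward induction on $i$. The claim for Expand follows from the claim for Estimate in block $i+1$. Then $Q^*$ fits the labels. Any fitting $f$ has squared distance at most $d(4\varepsilon_{i+1})^2=\varepsilon_i^2$ from $Q^*$ on $\mathcal D_i$. Dependence now gives the claim for Estimate.

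To build a plan, expand every action at the current state, follow the best sequence through the block, and repeat. The total loss is at most $\sum_i4\varepsilon_{i+1}\le\varepsilon$.

At most $N=m(d+1)A^k$ sequences are estimated. By Hoeffding's inequality, $O(H^2\varepsilon_{m+1}^{-2}\ln(N/\delta))$ episodes suffice for each. The total is $A^{O(k)}d^{O(m)}\varepsilon^{-2}\ln(1/\delta)$. Since $\ln A\le\ln d\le H\ln A$, both $k\ln A$ and $m\ln d$ are at most $2\sqrt{H\ln A\ln d}$. ∎

**Proof of Proposition 1.** Let $\gamma=\varepsilon/(2H)$, and let $\mathcal D_h$ be a maximal $\gamma$-independent sequence in $\mathcal S_h\times\mathcal A$. Build a greedy policy $\pi$ backward. At stage $h$, estimate $Q^\pi$ on $\mathcal D_h$ to within $\gamma/(2\sqrt d)$. Choose $f_h\in\mathcal F$ that fits the estimates to the same accuracy, and use $\pi_{f_h}$ at this stage.

Such an $f_h$ exists by closure. Its squared distance from $Q^\pi$ on $\mathcal D_h$ is at most $\gamma^2$, so maximality gives $|f_h-Q^\pi|\le\gamma$ on the whole stage. As in (1), $\pi$ is $2H\gamma$-optimal. There are at most $dH$ estimates, and each needs $\widetilde O(dH^2/\gamma^2)$ rollouts. ∎

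**Proof of Proposition 2.** Let $\gamma=\varepsilon/(2H)$. We build sets $P_h$ of pairs, starting with $P_1=\{s_1\}\times\mathcal A$. Given $P_h$, let $\mathcal D_h$ be a maximal $\gamma$-independent sequence in it. The set $P_{h+1}$ contains all actions at the successors of $\mathcal D_h$, and only action $1$ at the other successors of $P_h$. Then $|P_{h+1}|\le|P_h|+dA$, so there are $O(dAH^2)$ pairs in total.

Let $x$ be one of the other successors, reached from $p\in P_h$. Switching $\pi^*$ to action $1$ at $x$ changes no $Q$-value on $\mathcal D_h$. It changes the $Q$-value of $p$ by $V^*(x)-Q^*(x,1)$. Since $p$ is $\gamma$-dependent on $\mathcal D_h$, this difference is at most $\gamma$.

So the sets $P_h$ contain a trajectory with gap at most $H\gamma=\varepsilon/2$. Estimate the reward of each pair to within $\varepsilon/(4H)$, using $\widetilde O(H^2/\varepsilon^2)$ episodes per pair. The trajectory with the best estimated return is then $\varepsilon$-optimal. ∎
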